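\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\begin{center}
\textbf{\LARGE Best Constants in Nested Inequalities\\[4pt] Among Weighted Divergence Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Taneja arranged eleven symmetric divergence measures in one chain and proved nested inequalities among their differences. We give the two distributions arbitrary prior weights $\lambda$ and $1-\lambda$, his setting being $\lambda=\frac12$. For every $\lambda\in(0,1)$ we determine the best constant, possibly infinite, with which any one difference is bounded by any other. Up to constant factors there are 48 differences, hence 2256 ordered pairs. For 2170 pairs the constant is given in closed form. For the other 86 it is the supremum of an explicit function with at most one turning point. We deduce that exactly 1042 pairs, suitably normalized, are nested for all unequal weights, with constants that strictly decrease as the weights move apart. For equal weights we obtain the complete list of nested inequalities, which corrects one link of Taneja's chain. For the 1042 pairs we also give best two-sided bounds when the likelihood ratio is bounded.
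\end{abstract}

\section{Introduction}

For $n\ge2$ write
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_k>0,\ \sum_{k=1}^n p_k=1\Big\}.
\]
We work with three groups of measures of $P,Q\in\Gamma_n$. All sums run over $k$, and we omit the index.

\medskip\noindent\textbf{$\bullet$ Logarithmic measures}
\[
I=\frac12\sum\Big(p\ln\frac{2p}{p+q}+q\ln\frac{2q}{p+q}\Big),\qquad
J=\sum(p-q)\ln\frac pq,\qquad
T=\sum\frac{p+q}2\ln\frac{p+q}{2\sqrt{pq}}.
\]
\textbf{$\bullet$ Non-logarithmic measures}
\begin{gather*}
\Delta=\sum\frac{(p-q)^2}{p+q},\qquad h=\frac12\sum(\sqrt p-\sqrt q)^2,\qquad K_0=\sum\frac{(p-q)^2}{\sqrt{pq}},\\
\Psi=\sum\frac{(p-q)^2(p+q)}{pq},\qquad F=\frac12\sum\frac{(p^2-q^2)^2}{(pq)^{3/2}}.
\end{gather*}
\textbf{$\bullet$ Mean divergence measures.} With $N=\frac{\sqrt p+\sqrt q}2\sqrt{\frac{p+q}2}$,
\[
M_1=\sum\Big(N-\frac{(\sqrt p+\sqrt q)^2}4\Big),\qquad M_2=\sum(N-\sqrt{pq}),\qquad M_3=\sum\Big(\frac{p+q}2-N\Big).
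\]

Taneja \cite{nested} considered the chain
\begin{equation}\label{chain}
\tfrac14\Delta\le I\le4M_1\le\tfrac43M_2\le h\le4M_3\le\tfrac18J\le T\le\tfrac18K_0\le\tfrac1{16}\Psi\le\tfrac1{16}F
\end{equation}
and the 55 nonnegative differences $D_{XY}$ of its terms, such as $D_{I\Delta}=I-\frac14\Delta$. His main theorem extends \cite{refine,sequence}. It links all the differences except $D_{K_0T}$ by a branching system of inequalities
\begin{equation}\label{old}
D_{I\Delta}\le\tfrac89D_{M_1\Delta}\le\tfrac8{11}D_{M_2\Delta}\le\tfrac23D_{h\Delta}\le\dots\le\tfrac16D_{FT}\le\tfrac13D_{F\Psi},
\end{equation}
and its proof has 59 parts. Further chains, again with equal weights, appear in \cite{new,seven}.

There are also general methods. Harremo\"es and Vajda \cite{hv} and Guntuboyina, Saha and Schiebinger \cite{gss} reduce sharp comparisons of $f$-divergences to small alphabets. Sason and Verd\'u \cite[Theorem 1]{sv} express the best linear constant as a supremum in one variable. These results leave an optimization to be carried out for each pair. Nishiyama \cite{nis} obtains tight bounds between triangular discrimination and other symmetric divergences from a monotonicity condition on their binary forms.

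\subsection{Weighted Measures}

The formulas above make sense for arbitrary positive vectors. For $0<\lambda<1$ and any measure or difference $X$, put
\[
X^\lambda(P\|Q)=X\big(2\lambda P\,\|\,2(1-\lambda)Q\big)-X\big(2\lambda\,\|\,2(1-\lambda)\big),
\]
where the last term has a single summand. This is the information, in the sense of DeGroot \cite{deg}, that one observation gives about the hypotheses $P$ and $Q$ with prior $(\lambda,1-\lambda)$. We have $X^{1/2}=X$. If $K$ is relative entropy and $W=\lambda P+(1-\lambda)Q$, then for instance
\begin{align*}
I^\lambda&=\lambda K(P\|W)+(1-\lambda)K(Q\|W),& T^\lambda&=\tfrac12\big[K(W\|P)+K(W\|Q)\big],\\
J^\lambda&=2\lambda K(P\|Q)+2(1-\lambda)K(Q\|P),& h^\lambda&=2\sqrt{\lambda(1-\lambda)}\;h.
\end{align*}
The first of these is Lin's weighted Jensen--Shannon divergence \cite{lin}. Since $X^\lambda(P\|Q)=X^{1-\lambda}(Q\|P)$, we assume throughout that
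\[
\tfrac12\le\lambda<1,\qquad a=2\lambda-1\in[0,1).
\]

Let $w_k=\lambda p_k+(1-\lambda)q_k$ and $u_k=(\lambda p_k-(1-\lambda)q_k)/w_k$. Then $|u_k|<1$, $\sum w_k=1$ and $\sum w_ku_k=a$. The weighted form of the term of (\ref{chain}) that contains $X$, numerical factor included, is $\sum w_k\Phi_X(u_k)-\Phi_X(a)$, with the even function $\Phi_X$ tabulated below. We use the variables
\[
s=\sqrt{1-u^2},\qquad z=\frac1s,\qquad v=\sqrt{\frac{1+s}2},\qquad \ell=\frac{\artanh u}{u},\qquad \mu=v-\frac1{2(1+v)},
\]
and we define $\varphi_X$ by $\Phi_X''(u)=z^3+z^2(z-1)\varphi_X(z)$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
X&\Phi_X(u)&\Phi_X'(u)/u&\varphi_X(z)\\\hline
\Delta&u^2/2&1&-1-s-s^2\\
I&u\artanh u-\ln z&\ell&-1\\
M_1&4v-2-2s&2z-z/v&-\mu\\
M_2&\frac43(v-s)&(4z-z/v)/3&-\mu/3\\
h&1-s&z&0\\
M_3&4(1-v)&z/v&\mu\\
J&\frac12u\artanh u&(\ell+z^2)/2&z\\
T&\ln z&z^2&2z+1\\
K_0&u^2z/2&(z^3+z)/2&\frac32z(z+1)\\
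\Psi&u^2z^2/2&z^4&z(2z+1)^2\\
F&u^2z^3/2&(3z^5-z^3)/2&\frac{15}2z^3(z+1)
\end{array}
\]
The last two columns follow from $dz/du=uz^3$. For $M_3$ one finds $\Phi''_{M_3}=z^3v(2-s)$, and $v(2-s)-1=(1-s)\mu$.

We need some properties of $\mu$. As $s$ goes from 0 to 1, $\mu$ increases from $\sqrt2-1$ to $\frac34$, while
\[
\mu_s:=\frac{d\mu}{ds}=\frac1{4v}\Big(1+\frac1{2(1+v)^2}\Big)
\]
strictly decreases from $\sqrt2-1$ to $\frac9{32}$. The product $s^2\mu_s$ has positive derivative, because both $s^2/v$ and $s^2/(v(1+v)^2)$ have logarithmic derivative at least $\frac2s-\frac3{2+2s}>0$. Primes on $\mu$ and $\varphi_X$ will denote derivatives in $z$. From $\mu'=-s^2\mu_s$ and $\mu''=2s^3\mu_s+s^4\mu_{ss}$ we get, for $z\ge1$,
\begin{equation}\label{mu}
\sqrt2-1<\mu\le\tfrac34,\qquad 0<-\mu'\le\tfrac9{32},\qquad -z^2\mu'<\tfrac12,\qquad 0<z\mu''<-2\mu'.
\end{equation}

\subsection{Table of Differences}

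The six differences among $M_1,M_2,h,M_3$ are proportional to each other, and so are the three among $I,J,T$. This leaves 48 differences $D_1,\dots,D_{48}$, numbered below. The numbering is not that of \cite{nested}. For $D_i=D_{XY}$ put
\[
\Phi_i=\Phi_X-\Phi_Y,\qquad d_i=\varphi_X-\varphi_Y,\qquad \sigma_i=\frac{8d_i'(1)}{d_i(1)}.
\]
Only $d_{29}=\frac12(z-1)(3z+2)$ vanishes at $z=1$, and we set $\sigma_{29}=+\infty$.

{\small\renewcommand{\arraystretch}{1.3}
\[
\begin{array}{c|cccccccccc}
\text{Row 1}&1&2&3&4&5&6&7&8&9&10\\\hline
XY&I\Delta&M_1\Delta&M_2\Delta&h\Delta&M_3\Delta&M_3h&M_3I&hI&M_2I&M_1I\\
\sigma&-12&-\frac{29}3&-\frac{93}{11}&-8&-7&-3&-\frac97&0&1&9
\end{array}
\]
\[
\begin{array}{c|ccccccccccc}
\text{Row 2}&11&12&13&14&15&16&17&18&19&20&21\\\hline
XY&J\Delta&T\Delta&TJ&TM_1&TM_2&Th&JM_1&TM_3&JM_2&Jh&JM_3\\
\sigma&-4&-\frac43&4&\frac{11}3&\frac{61}{13}&\frac{16}3&\frac{23}7&\frac{73}9&\frac{29}5&8&41
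\end{array}
\]
\[
\begin{array}{c|cccccccc}
\text{Row 3}&22&23&24&25&26&27&28&29\\\hline
XY&K_0\Delta&K_0I&K_0M_1&K_0M_2&K_0h&K_0M_3&K_0J&K_0T\\
\sigma&2&9&9&\frac{141}{13}&12&17&14&+\infty
\end{array}
\]
\[
\begin{array}{c|ccccccccc}
\text{Row 4}&30&31&32&33&34&35&36&37&38\\\hline
XY&\Psi\Delta&\Psi I&\Psi M_1&\Psi M_2&\Psi h&\Psi M_3&\Psi J&\Psi T&\Psi K_0\\
\sigma&12&\frac{84}5&17&\frac{669}{37}&\frac{56}3&\frac{227}{11}&20&\frac{76}3&22
\end{array}
\]
\[
\begin{array}{c|cccccccccc}
\text{Row 5}&39&40&41&42&43&44&45&46&47&48\\\hline
XY&F\Delta&FI&FM_1&FM_2&Fh&FM_3&FJ&FT&FK_0&F\Psi\\
\sigma&22&\frac{105}4&\frac{557}{21}&\frac{1677}{61}&28&\frac{563}{19}&\frac{206}7&\frac{101}3&32&42
\end{array}
\]}

We write
\[
i\prec j\quad\text{if}\quad i<j\ \text{ and }\ \sigma_i\le\sigma_j.
\]
By the table, 1042 of the 1128 pairs $i<j$ satisfy $i\prec j$, and 86 do not.

For $z>1$ the functions $\varphi_X$ strictly increase down their column. Hence $\Phi_i''=z^2(z-1)d_i>0$ for $u\ne0$, and $\Phi_i(0)=\Phi_i'(0)=0$. Define
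\[
B_i(u)=\Phi_i(u)-\Phi_i(a)-\Phi_i'(a)(u-a),\qquad R_{ij}(u)=\frac{B_i(u)}{B_j(u)},
\]
where $R_{ij}(a)$ is understood as a limit. Then $B_i(u)>0$ for $u\ne a$, and
\begin{equation}\label{rep}
D_i^\lambda(P\|Q)=\sum w_kB_i(u_k).
\end{equation}
Our aim is to find all the constants
\[
C_{ij}(a)=\sup\Big\{\frac{D_i^\lambda(P\|Q)}{D_j^\lambda(P\|Q)}\ \Big|\ P,Q\in\Gamma_n,\ P\ne Q\Big\}.
\]

\subsection{Two Lemmas}

The first lemma is a case of \cite[Theorem 1]{sv}. The second is a l'Hospital-type rule of the kind developed by Pinelis \cite{pin}. We prove both in the form needed here.

\begin{lemma}\label{sup}
For every $n\ge2$ we have $C_{ij}(a)=\sup_{|u|<1}R_{ij}(u)$.
\end{lemma}

\begin{proof}
The upper bound follows from (\ref{rep}). Conversely, any positive weights $w_k$ with sum 1 and points $u_k\in(-1,1)$ with mean $a$ come from the distributions $p_k=w_k(1+u_k)/(1+a)$ and $q_k=w_k(1-u_k)/(1-a)$. Put mass $\varepsilon$ at $u\ne a$ and mass $1-\varepsilon$ at $a-\varepsilon(u-a)/(1-\varepsilon)$, dividing the latter among $n-1$ letters. Then $D_i^\lambda=\varepsilon B_i(u)+O(\varepsilon^2)$, and likewise for $j$. Let $\varepsilon\to0$.
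\end{proof}

\begin{lemma}\label{shape}
Let $f,g$ be real analytic on $(-1,1)$, with $f(a)=g(a)=0$ and $g'\ne0$ on $(0,1)\setminus\{a\}$. Suppose that $\rho=f'/g'$ extends continuously to $(0,1)$, strictly decreases on $(0,m)$ and strictly increases on $(m,1)$, where $0\le m\le1$. Then there is $m'\in[0,1]$ such that, away from $a$,
\[
(f/g)'<0\ \text{ on }(0,m'),\qquad (f/g)'>0\ \text{ on }(m',1).
\]
If $m\in\{0,1\}$ then $m'=m$, and if $a=0$ then $m'\ge m$. The same holds with increase and decrease interchanged.
\end{lemma}

\begin{proof}
The function $G=\rho g-f$ tends to 0 at $a$, since $g/g'$ does. Also $G'=g\rho'$ and $(f/g)'=g'G/g^2$. As $g(x)g'(x)$ has the sign of $x-a$, the derivative $(f/g)'(x)$ has the sign of
\[
S(x)=\int_{\min(a,x)}^{\max(a,x)}|g(t)|\,\rho'(t)\,dt.
\]
If $m\ge a$, then $S<0$ to the left of $a$. To the right of $a$ it starts from 0, decreases up to $m$ and increases afterwards. If $m\le a$, then $S>0$ to the right of $a$. As $x$ moves left from $a$, it starts from 0, increases until $x=m$ and decreases afterwards. These sign patterns give the assertions. For the last statement replace $f$ by $-f$.
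\end{proof}

\section{Nested Inequalities}

The best constants are expressed through
\[
\kappa_{ij}(a)=\frac{\Phi_i'(a)}{\Phi_j'(a)},\qquad \kappa_{ij}(0)=\frac{d_i(1)}{d_j(1)}\in[0,\infty],\qquad \omega_{ij}(a)=\lim_{u\to1}R_{ij}(u).
\]
The value of $\kappa_{ij}$ can be read from the table in Section 1.1. The function $\Phi_i$ is bounded for $i$ in Row 1, and tends to infinity as $u\to1$ for all other $i$. So, using l'Hospital's rule when both functions are unbounded,
\begin{equation}\label{omega}
\omega_{ij}(a)=
\begin{cases}
\dfrac{\Phi_i(1)-\Phi_i(a)-(1-a)\Phi_i'(a)}{\Phi_j(1)-\Phi_j(a)-(1-a)\Phi_j'(a)},&i,j\le10,\\[10pt]
\lim\limits_{z\to\infty}d_i(z)/d_j(z),&\text{otherwise.}
\end{cases}
\end{equation}
The last limit is 0 if $i$ lies in an earlier row than $j$, and $\infty$ if it lies in a later row. It equals 1 within each of Rows 3, 4 and 5. In Row 2 we have $d_i\sim2z$ for $i=12,14,15,16,18$, and $d_i\sim z$ for the other indices.

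\begin{theorem}\label{main}
Let $n\ge2$, $\frac12\le\lambda<1$, $a=2\lambda-1$ and $1\le i<j\le48$.
\begin{enumerate}
\item[(i)] If $\sigma_i\le\sigma_j$, then
\[
C_{ij}(a)=\kappa_{ij}(a),\qquad C_{ji}(a)=\omega_{ji}(a),
\]
and $\kappa_{ij}$ is strictly decreasing on $[0,1)$.
\item[(ii)] If $\sigma_i>\sigma_j$, then $C_{ji}(a)=\max\{\kappa_{ji}(a),\omega_{ji}(a)\}$.
\item[(iii)] If $\sigma_i>\sigma_j$, there is $a_{ij}\in(0,1]$ such that $\Phi_i/\Phi_j$ strictly increases on $(0,a_{ij})$ and strictly decreases on $(a_{ij},1)$. For $a\ge a_{ij}$ we have $C_{ij}(a)=\kappa_{ij}(a)$. For $a<a_{ij}$ there is $u^*\in(0,1]$ such that $R_{ij}$ strictly increases on $(0,u^*)$ and strictly decreases on $(u^*,1)$, and
\[
C_{ij}(a)=R_{ij}(u^*)>\kappa_{ij}(a).
\]
Here $R_{ij}(1)$ means $\omega_{ij}(a)$.
\end{enumerate}
\end{theorem}

To put the result in nested form, let $Z_i=D_i^\lambda/\Phi_i'(a)$ for $\lambda>\frac12$.

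\begin{theorem}\label{nest}
Let $n\ge2$ and $i\ne j$.
\begin{enumerate}
\item[(i)] The inequality $Z_i\le Z_j$ holds for all $P,Q\in\Gamma_n$ and all $\lambda\in(\frac12,1)$ if and only if $i\prec j$. In particular,
\begin{align*}
Z_{I\Delta}&\le Z_{M_1\Delta}\le Z_{M_2\Delta}\le Z_{h\Delta}\le Z_{M_3\Delta}\le Z_{M_3h}\le Z_{M_3I}\le Z_{hI}\le Z_{M_2I}\\
&\le\begin{Bmatrix}Z_{TJ}\\Z_{TM_1}\end{Bmatrix}\le Z_{TM_2}\le Z_{Th}\le Z_{JM_2}\le Z_{Jh}\le Z_{K_0I}\le Z_{K_0M_1}\le Z_{K_0M_2}\le Z_{K_0h}\\
&\le\begin{Bmatrix}Z_{K_0J}\\Z_{\Psi\Delta}\end{Bmatrix}\le Z_{\Psi I}\le Z_{\Psi M_1}\le Z_{\Psi M_2}\le Z_{\Psi h}\le\begin{Bmatrix}Z_{\Psi M_3}\\Z_{\Psi J}\end{Bmatrix}\le Z_{\Psi K_0}\le Z_{F\Delta}\\
&\le Z_{FI}\le Z_{FM_1}\le Z_{FM_2}\le Z_{Fh}\le\begin{Bmatrix}Z_{FM_3}\\Z_{FJ}\end{Bmatrix}\le\begin{Bmatrix}Z_{FT}\\Z_{FK_0}\end{Bmatrix}\le Z_{F\Psi},
\end{align*}
and the other ten differences occur in
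\begin{gather*}
Z_{M_3\Delta}\le Z_{J\Delta}\le Z_{T\Delta}\le Z_{K_0\Delta}\le Z_{K_0I},\qquad
Z_{M_2I}\le Z_{JM_1}\le Z_{TM_3}\le Z_{JM_3}\le Z_{K_0T},\\
Z_{M_1I}\le Z_{K_0I}\le Z_{K_0M_3}\le Z_{\Psi M_1}\le Z_{\Psi T}\le Z_{FI}.
\end{gather*}
\item[(ii)] Let $\lambda=\frac12$ and $i,j\ne29$. Then $D_i/d_i(1)\le D_j/d_j(1)$ for all $P,Q\in\Gamma_n$ if and only if either $i\prec j$ or $(i,j)$ is one of
\[
(17,15),\quad(17,16),\quad(19,18),\quad(38,37),\quad(47,46).
\]
\end{enumerate}
For each value of $\lambda$ concerned, the constant in each of these inequalities is best possible.
\end{theorem}

Both theorems rest on the next lemma, which says that none of the 1128 ratios $d_j/d_i$ has more than one turning point.

\begin{lemma}\label{key}
Let $i<j$ and $W_{ij}=d_id_j'-d_i'd_j$. If $\sigma_i\le\sigma_j$, then $W_{ij}>0$ on $(1,\infty)$. If $\sigma_i>\sigma_j$, there is $z_0\in(1,\infty)$ with $W_{ij}<0$ on $(1,z_0)$ and $W_{ij}>0$ on $(z_0,\infty)$.
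\end{lemma}

\begin{proof}
The number $W_{ij}(1)$ has the sign of $\sigma_j-\sigma_i$, also when one index is 29. So a pair is settled by either of the following statements.
\begin{enumerate}
\item[(A)] $W_{ij}>0$ on $(1,\infty)$. We then write $i\to j$. This relation is transitive.
\item[(B)] $W_{ij}$ is positive somewhere, and its quotient by some positive continuous function is strictly increasing on $[1,\infty)$.
\end{enumerate}
Once a pair with $\sigma_i\le\sigma_j$ is settled, we know that $i\to j$. If $i$ and $j$ lie in different rows, then $d_j/d_i\to\infty$, so $W_{ij}$ is positive somewhere. To verify (B) we use
\begin{align}
W_{ij}'&=d_id_j''-d_i''d_j,\label{t1}\\
(W_{ij}/d_i')'&=d_i\,(d_j'/d_i')'\qquad\text{when }d_i'>0.\label{t2}
\end{align}
By (\ref{mu}) and the formulas for $\varphi_X$, on $[1,\infty)$ we have $d_j'>0$ for $j=9,10$ and for $j\ge13$, and $d_j''>0$ for $j=11,12$ and for $j\ge22$.

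\medskip\noindent\textbf{1. For two members of Row 1.}
The ratio $d_2/d_1=1+(1-\mu)/(s+s^2)$ has positive derivative in $z$, so $1\to2$. Let $\xi=\mu/(1+s+s^2)$. For $0<s<1$,
\[
\frac{\mu_s}{\mu}<1\le\frac{1+2s}{1+s+s^2},
\]
so $\xi$ has positive derivative in $z$. After division by $d_4$, the functions $d_2,\dots,d_6$ become
\[
1-\xi,\quad1-\xi/3,\quad1,\quad1+\xi,\quad\xi.
\]
The quotient of each by its predecessor has positive derivative in $\xi\in(0,1)$. The functions $d_6,\dots,d_{10}$ are
\[
\mu,\quad1+\mu,\quad1,\quad1-\mu/3,\quad1-\mu,
\]
and the quotient of each by its predecessor has negative derivative in $\mu$. Hence $1\to2\to\dots\to10$.

\medskip\noindent\textbf{2. For two members of Row 2.}
From $d_{11}=(z+1)(1+z^{-2})$ and $d_{12}=(z+1)(2+z^{-2})$ we get $11\to12$. For $13\le j\le21$, $d_j$ is a positive multiple of $e_j=z+\alpha_j+\beta_j\mu$, where
\[
\renewcommand{\arraystretch}{1.2}
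\begin{array}{c|ccccccccc}
j&13&14&15&16&17&18&19&20&21\\\hline
\alpha_j&1&\frac12&\frac12&\frac12&0&\frac12&0&0&0\\
\beta_j&0&\frac12&\frac16&0&1&-\frac12&\frac13&0&-1
\end{array}
\]
Here $e_j\le z+1$ and $e_j'\ge1+\mu'>0$. By (\ref{mu}),
\[
\frac{e_j'}{e_j}>\frac1{z+1}-\frac1{2z^2(z+1)}>\frac1{z+1}-\frac2{z(2z^2+1)}=\frac{d_{12}'}{d_{12}},
\]
so $12\to j$.

Now let $13\le i<j\le21$. The ratio $e_j'/e_i'=(1+\beta_j\mu')/(1+\beta_i\mu')$ is constant or strictly monotone, and it equals $1+O(z^{-2})$. By (\ref{t2}), the function $e_ie_j'/e_i'-e_j$, which is a positive multiple of $W_{ij}/d_i'$, is also constant or strictly monotone. Its limit at infinity is
\begin{equation}\label{lim}
\lim_{z\to\infty}(e_i-e_j)=(\alpha_i-\alpha_j)+(\beta_i-\beta_j)(\sqrt2-1)>0,
\end{equation}
because $\alpha_j+\beta_j(\sqrt2-1)$ strictly decreases along the table. This gives (B) if the function increases, and (A) otherwise.

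\medskip\noindent\textbf{3. For Row 1 and a later row.}
Since $d_8=1$, we have $8\to j$ for $j\ge13$. This settles $i\le8$, $j\ge13$. From $d_{11}=d_5+d_{21}$ we get $W_{5,11}=W_{5,21}>0$. This settles $i\le5$, $j\in\{11,12\}$.

Let $i\in\{6,7,8\}$ and $j\in\{11,12\}$. As functions of $s$, $d_i$ is concave and $d_j$ has positive second derivative. Thus $d_i\,\partial_sd_j-d_j\,\partial_sd_i=-z^2W_{ij}$ strictly increases with $s$. So $z^2W_{ij}$ strictly increases with $z$, and (B) holds.

Let $i\in\{9,10\}$, so that $d_i''<0$. Every $d_j$ with $j\ge11$ and $j\ne18,21$ is convex in $z$, and (\ref{t1}) gives (B). For $j=18$ and $j=21$, the ratio $d_j'/d_i'$ is a positive multiple of $1+2/(-\mu')$ and of $1+1/(-\mu')$ respectively. Both strictly increase, and (\ref{t2}) gives (B).

\medskip\noindent\textbf{4. For Row 2 and a later row.}
For $i\in\{13,16,18,20,21\}$ the function $d_i$ is concave, so (\ref{t1}) gives (B) for all $j\ge22$. In particular $20\to j$ for $j\ge23$, since then $\sigma_j\ge9>\sigma_{20}$. The other indices $i\in\{11,12,14,15,17,19\}$ satisfy $i\to20$ by Part 2. So only $j=22$ remains for them.

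From $d_{22}=d_{12}+d_{29}$ we get $W_{12,22}=W_{12,29}>0$, and hence $11\to12\to22$. For $i\in\{14,15,17,19\}$ we have $0<\beta_i\le1$, so
\[
\frac{zd_i''}{d_i'}\le\frac{z\mu''}{1+\mu'}<\frac{18}{23}<\frac45.
\]
On the other hand,
\[
5zd_{22}''-4d_{22}'=3z-6+\frac{14}{z^2}+\frac{38}{z^3}>0.
\]
This is clear for $z\ge2$, and for $z\le2$ it follows from $3z+14/z^2\ge3+\frac72$. Thus $d_{22}'/d_i'$ strictly increases, and (\ref{t2}) gives (B).

\medskip\noindent\textbf{5. For two different rows among Rows 3, 4 and 5.}
Put $L_c\varphi=z\varphi''-c\varphi'$. By (\ref{mu}), the functions $\varphi_X$ with $X\in\{I,M_1,M_2,h,M_3\}$ satisfy $|L_{5/4}\varphi_X|<1$ and $|L_{5/2}\varphi_X|<2$. The other values that we need are
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
X&L_{5/4}\varphi_X&L_{5/2}\varphi_X\\\hline
\Delta&-\frac{13}4z^{-2}-\frac{17}2z^{-3}&-\frac92z^{-2}-11z^{-3}\\
J&-\frac54&-\frac52\\
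T&-\frac52&-5\\
K_0&-\frac34z-\frac{15}8&-\frac92z-\frac{15}4\\
\Psi&9z^2-2z-\frac54&-6z^2-12z-\frac52\\
F&&15z^3-\frac{45}4z^2
\end{array}
\]
For $z\ge1$ we have $L_{5/4}\varphi_{K_0}\le-\frac{21}8$, $L_{5/4}\varphi_\Psi\ge\frac{23}4$, $L_{5/2}\varphi_F\ge\frac{15}4$, $L_{5/2}\varphi_\Psi\le-\frac{41}2$ and $L_{5/2}\varphi_\Psi<L_{5/2}\varphi_{K_0}$. Taking differences, we obtain
\[
\frac{zd_i''}{d_i'}<\frac54<\frac{zd_j''}{d_j'}<\frac52<\frac{zd_l''}{d_l'}
\qquad(23\le i\le29,\quad30\le j\le38,\quad39\le l\le48).
\]
By (\ref{t2}), this gives (B) for all pairs of this part except those with first index 22. For these, $d_{23}=d_{22}-d_1$ gives $W_{22,23}=W_{1,22}>0$. Also $23\to j$ for $j\ge30$, because $\sigma_j>\sigma_{23}$. Hence $22\to j$.

\medskip\noindent\textbf{6. For two members of the same row among Rows 3, 4 and 5.}
Here $d_i=\varphi_X-\varphi_Y$ and $d_j=\varphi_X-\varphi_{Y'}$, where $Y'$ lies between $Y$ and $X$ in (\ref{chain}). So $d_i-d_j=c\,d_l$ with $c>0$ and $l$ in an earlier row. Then $W_{ij}=c\,W_{li}$, and the pair $(l,i)$ was settled in Parts 3--5.
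\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with two facts that hold for any two distinct indices, in either order. Since $\Phi_i$ is even,
\begin{equation}\label{reflect}
B_i(-u)=B_i(u)+2u\,\Phi_i'(a).
\end{equation}
So for $u>0$ the value $R_{ij}(-u)$ lies between $R_{ij}(u)$ and $\kappa_{ij}(a)$. Also $R_{ij}(-a)=\kappa_{ij}(a)$, as a limit when $a=0$. Lemma \ref{sup} therefore gives
\begin{equation}\label{half}
C_{ij}(a)=\max\Big\{\kappa_{ij}(a),\ \sup_{0<u<1}R_{ij}(u)\Big\}.
\end{equation}
Next let $a>0$. Substituting $B_i(0)=a\Phi_i'(a)-\Phi_i(a)$ and $B_i'(0)=-\Phi_i'(a)$, we find that
\begin{equation}\label{signs}
R_{ij}'(0),\qquad R_{ij}(0)-\kappa_{ij}(a),\qquad(\Phi_i/\Phi_j)'(a)\qquad\text{have the same sign,}
\end{equation}
namely that of $\Phi_i'(a)\Phi_j(a)-\Phi_i(a)\Phi_j'(a)$.

Now let $i<j$. On $(0,1)$ we have $B_i''/B_j''=d_i/d_j$, and $z$ increases with $u$. Lemma \ref{key} describes this ratio and its reciprocal. We apply Lemma \ref{shape} first to the derivatives $B_i',B_j'$ and then to $B_i,B_j$. With base point 0 in place of $a$, the same two steps describe $\kappa_{ij}$ and $\Phi_i/\Phi_j$.

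\medskip\noindent\textbf{1. For (i).}
The functions $\kappa_{ij}$ and $R_{ij}$ strictly decrease on $(0,1)$. We have $R_{ij}(0)\le\kappa_{ij}(a)$, by (\ref{signs}) if $a>0$ and with equality if $a=0$. So (\ref{half}) gives $C_{ij}=\kappa_{ij}$. The reciprocal $R_{ji}$ strictly increases from $R_{ji}(0)\ge\kappa_{ji}(a)$. Hence
\begin{equation}\label{strict}
C_{ji}(a)=\omega_{ji}(a)>\kappa_{ji}(a).
\end{equation}

\noindent\textbf{2. For (ii).}
On $(0,1)$ the function $R_{ji}$ first decreases and then increases, and either part may be empty. Its supremum is $\max\{R_{ji}(0),\omega_{ji}(a)\}$. If $R_{ji}(0)\le\kappa_{ji}(a)$, the claim follows from (\ref{half}). Otherwise $a>0$, and $R_{ji}'(0)>0$ by (\ref{signs}). Then $R_{ji}$ increases throughout, its supremum is $\omega_{ji}(a)$, and the claim again follows from (\ref{half}).

\medskip\noindent\textbf{3. For (iii).}
Lemma \ref{shape} gives $a_{ij}\in(0,1]$ such that $(\Phi_i/\Phi_j)'$ is positive on $(0,a_{ij})$ and negative on $(a_{ij},1)$. It also shows that on $(0,1)$ the function $R_{ij}$ first increases and then decreases, either part possibly being empty.

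If $a>a_{ij}$, then (\ref{signs}) gives $R_{ij}'(0)<0$ and $R_{ij}(0)<\kappa_{ij}(a)$. Thus $R_{ij}$ decreases throughout and $C_{ij}=\kappa_{ij}$. When $a_{ij}<1$, the inequality $B_i\le\kappa_{ij}(a)B_j$ passes to the limit $a\downarrow a_{ij}$, which covers $a=a_{ij}$.

If $0<a<a_{ij}$, then $R_{ij}'(0)>0$ and $R_{ij}(0)>\kappa_{ij}(a)$, and (\ref{half}) gives the claim. If $a=0$, then $R_{ij}=\Phi_i/\Phi_j$, and the claim holds with $u^*=a_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nest}]
By (\ref{half}) we always have $C_{ij}\ge\kappa_{ij}$. So a normalized inequality holds exactly when $C_{ij}=\kappa_{ij}$, and it is then best possible. In the rest of the proof let $i<j$.

If $\sigma_i\le\sigma_j$, the inequality from $i$ to $j$ holds by Theorem \ref{main}(i), and the opposite one fails by (\ref{strict}). If $\sigma_i>\sigma_j$, the inequality from $i$ to $j$ fails for $0\le a<a_{ij}$. By Theorem \ref{main}(ii), the opposite one holds exactly when $\kappa_{ji}(a)\ge\omega_{ji}(a)$. For different rows $\omega_{ji}=\infty$, so it fails. There remain twelve pairs within a row:
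\begin{gather*}
(13,14),\ (13,17),\ (14,17),\ (15,17),\ (16,17),\ (18,19),\ (18,20),\\
(27,28),\ (35,36),\ (44,45),\qquad(37,38),\ (46,47).
\end{gather*}
In the second line $d_i-d_j=d_{21}$ for the first three pairs, and $d_i-d_j=d_{29}$ for the last two.

\medskip\noindent\textbf{1. For (i).}
For all twelve pairs $\omega=\omega_{ji}$ does not depend on $a$. By (\ref{lim}) and the identities just given, $\omega d_i-d_j$ exceeds a positive constant for large $z$. Therefore
\[
\omega\Phi_i'(a)-\Phi_j'(a)=\int_0^az^2(z-1)(\omega d_i-d_j)\,du\longrightarrow+\infty\qquad(a\to1).
\]
So $\kappa_{ji}(a)<\omega$ for $a$ near 1, and $Z_j\le Z_i$ fails there. The displayed chains are read from the table of $\sigma$.

\medskip\noindent\textbf{2. For (ii).}
In Row 2 the condition $\kappa_{ji}(0)\ge\omega_{ji}$ says that $e_j(1)\ge e_i(1)$. The numbers $e_{13}(1),\dots,e_{20}(1)$ are $2,\frac{15}8,\frac{13}8,\frac32,\frac74,\frac98,\frac54,1$. So the condition holds just for $(15,17)$, $(16,17)$ and $(18,19)$. In the other rows it says that $d_j(1)\ge d_i(1)$. Since $d_{21}(1)>0=d_{29}(1)$, it holds just for $(37,38)$ and $(46,47)$. Reversing these five pairs gives the list in the theorem.
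\end{proof}

\subsection{Remarks}

\begin{enumerate}
\item Theorem \ref{nest}(ii) contains all 59 inequalities treated in the proof of \cite[Theorem 2.1]{nested}, and shows that their constants cannot be lowered when $\lambda=\frac12$. Two of them, $D_{\Psi K_0}\le D_{\Psi T}$ and $D_{FK_0}\le D_{FT}$, have best constant 1 for every weight. The other 57 fall under Theorem \ref{main}(i). Their weighted forms have strictly smaller best constants for every $\lambda\ne\frac12$.

\item Read literally, the braces in the full form of (\ref{old}) also assert $\frac13D_{T\Delta}\le\frac83D_{M_2I}$. This link is not among the 59, and it fails with any constant, since $C_{12,9}=\infty$. The coefficient $\frac25$ printed there before $D_{JM_2}$ should be $\frac85$.

\item The difference $D_{K_0T}$, absent from (\ref{old}), is now included. For $\lambda>\frac12$ we have $Z_i\le Z_{K_0T}$ for every $i\le28$. For $\lambda=\frac12$ no multiple of it bounds another difference, and Theorem \ref{main} gives its best upper bounds. For example, the best constant in $D_{K_0T}\le C\,D_{\Psi K_0}$ is
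\[
C=\max_{z>1}\frac{z^2-1-2z\ln z}{(z^2-1)(z-1)}\approx0.088.
\]
This is one of the 86 pairs of Theorem \ref{main}(iii), for which we claim no closed form when $a<a_{ij}$.

\item The constant $\kappa_{ij}(a)$ comes from the point $u=-a$, where the posterior weights are the prior weights interchanged. The same extremal point is known from the Kearns--Saul inequality \cite{ks}, the Ordentlich--Weinberger refinement of Pinsker's inequality \cite{ow}, and the two-point logarithmic Sobolev inequality \cite{dsc}. In our notation those results compare $I^\lambda$ with $\Delta^\lambda$ or $h^\lambda$, and they suggested the use of (\ref{reflect}). Comparing second derivatives is Taneja's method. Most parts of his proof correspond to individual cases of the first assertion of Lemma \ref{key}.
\end{enumerate}

\section{Equivalent Inequalities}

Each relation $Z_i\le Z_j$ can be written as $D_i^\lambda\le\kappa_{ij}(a)D_j^\lambda$, with an elementary constant. Put
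\[
\zeta=\frac1{2\sqrt{\lambda(1-\lambda)}},\qquad \theta=\frac1{2(2\lambda-1)}\ln\frac\lambda{1-\lambda}.
\]
These are the values of $z$ and $\ell$ at $u=a$. For $\lambda\ne\frac12$ we have, for example, the following inequalities, each with the best constant.
\begin{enumerate}
\item $\displaystyle D_{I\Delta}^\lambda\le\frac{\theta-1}{\zeta-1}\,D_{h\Delta}^\lambda$;
\item $\displaystyle D_{K_0h}^\lambda\le\frac{\zeta}{2(\zeta^2+1)}\,D_{\Psi\Delta}^\lambda$;
\item $\displaystyle D_{\Psi K_0}^\lambda\le\frac{\zeta(2\zeta^2+\zeta+1)}{3\zeta^4+3\zeta^3+2\zeta^2+2\zeta+2}\,D_{F\Delta}^\lambda$;
\item $\displaystyle D_{FT}^\lambda\le\frac{3\zeta^2+3\zeta+2}{\zeta(3\zeta+1)}\,D_{F\Psi}^\lambda$;
\item $\displaystyle D_{K_0h}^\lambda\le\frac{\zeta+1}{\zeta-1}\,D_{K_0T}^\lambda$.
\end{enumerate}
As $\lambda\to\frac12$, the first four constants increase to Taneja's values $\frac23$, $\frac14$, $\frac13$ and $2$. The fifth tends to infinity.

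\section{Reverse Inequalities}

For $i\prec j$, Theorem \ref{main}(i) gives the best reverse constant $\omega_{ji}(a)$. By (\ref{omega}), it is finite exactly when $i$ and $j$ lie in the same row. For instance, with equal weights the two ends of Row 1 satisfy
\[
\frac18\,D_{I\Delta}\le D_{M_1I}\le\frac{4\sqrt2-4-2\ln2}{2\ln2-1}\,D_{I\Delta}.
\]
When the likelihood ratio is bounded, every pair $i\prec j$ has a reverse inequality.

\begin{theorem}
Let $i\prec j$, $n\ge2$, $\frac12\le\lambda<1$ and $0<x_-<1<x_+<\infty$. Put
\[
u_\pm=\frac{\lambda x_\pm-(1-\lambda)}{\lambda x_\pm+(1-\lambda)}.
\]
If $P,Q\in\Gamma_n$ satisfy $x_-\le p_k/q_k\le x_+$ for all $k$, and $P\ne Q$, then
\[
\min\{R_{ij}(u_-),R_{ij}(u_+)\}\le\frac{D_i^\lambda(P\|Q)}{D_j^\lambda(P\|Q)}\le R_{ij}\big(\max\{u_-,-a\}\big).
\]
Both bounds are best possible. The lower bound is positive, and the upper bound is finite unless $\lambda=\frac12$ and $j=29$.
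\end{theorem}

\begin{proof}
The hypothesis says that $u_k\in[u_-,u_+]$, and $a$ is interior to this interval. By (\ref{rep}) and the construction in Lemma \ref{sup}, the best bounds are the infimum and the supremum of $R=R_{ij}$ on $[u_-,u_+]$. So it suffices to show that $R$ increases on $(-1,-a]$ and decreases on $[-a,1)$.

We know that $R$ decreases on $(0,1)$. If $a=0$, then $R$ is even and we are done. Let $a>0$, and for $0<u<1$ put
\[
\rho(u)=\frac{\Phi_i'(u)+\Phi_i'(a)}{\Phi_j'(u)+\Phi_j'(a)}.
\]
Since $\frac d{du}B_i(-u)=\Phi_i'(u)+\Phi_i'(a)$, the derivative of $R(-u)$ has the sign of $\rho(u)-R(-u)$. Note that $\rho(u)$ lies between $\kappa_{ij}(u)$ and $\kappa_{ij}(a)$, and that $\kappa_{ij}'<0$ by Lemma \ref{shape}.

For $u<a$ this gives $\rho(u)>\kappa_{ij}(a)\ge R(-u)$, so $R(-u)$ increases with $u$. For $u\ge a$ it gives $\rho(u)\ge\kappa_{ij}(u)>\Phi_i''(u)/\Phi_j''(u)$, so $\rho'(u)<0$. As $R(-a)=\rho(a)$, the value $R(-u)$ for $u>a$ is a weighted mean of the values of $\rho$ on $[a,u]$, and it exceeds $\rho(u)$. Hence $R(-u)$ decreases for $u>a$.
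\end{proof}

\begin{thebibliography}{99}
\bibitem{deg} M.~H. DeGroot, Uncertainty, information, and sequential experiments, \emph{Ann. Math. Statist.} \textbf{33} (1962), 404--419.
\bibitem{dsc} P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, \emph{Ann. Appl. Probab.} \textbf{6} (1996), 695--750.
\bibitem{gss} A. Guntuboyina, S. Saha and G. Schiebinger, Sharp inequalities for $f$-divergences, arXiv:1302.0336.
\bibitem{hv} P. Harremo\"es and I. Vajda, On pairs of $f$-divergences and their joint range, arXiv:1007.0097.
\bibitem{ks} M. Kearns and L. Saul, Large deviation methods for approximate probabilistic inference, \emph{Proc. 14th Conference on Uncertainty in Artificial Intelligence} (1998), 311--319.
\bibitem{lin} J. Lin, Divergence measures based on the Shannon entropy, \emph{IEEE Trans. Inform. Theory} \textbf{37} (1991), 145--151.
\bibitem{nis} T. Nishiyama, On relations between tight bounds for symmetric $f$-divergences and binary divergences, arXiv:2210.09571.
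\bibitem{ow} E. Ordentlich and M.~J. Weinberger, A distribution dependent refinement of Pinsker's inequality, \emph{IEEE Trans. Inform. Theory} \textbf{51} (2005), 1836--1840.
\bibitem{pin} I. Pinelis, On l'Hospital-type rules for monotonicity, \emph{J. Inequal. Pure Appl. Math.} \textbf{7}(2) (2006), Article 40.
\bibitem{sv} I. Sason and S. Verd\'u, $f$-divergence inequalities, \emph{IEEE Trans. Inform. Theory} \textbf{62} (2016); arXiv:1508.00335.
\bibitem{refine} I.~J. Taneja, Inequalities among symmetric divergence measures and their refinement, arXiv:math/0501303.
\bibitem{new} I.~J. Taneja, Sequences of inequalities among new divergence measures, arXiv:1010.0412.
\bibitem{sequence} I.~J. Taneja, A sequence of inequalities among difference of symmetric divergence measures, arXiv:1104.5700.
\bibitem{nested} I.~J. Taneja, Nested inequalities among divergence measures, arXiv:1111.6372.
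\bibitem{seven} I.~J. Taneja, Seven means, generalized triangular discrimination, and generating divergence measures, arXiv:1203.2778.
\end{thebibliography}

\end{document}
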